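# ON THE NOISE INHERENT IN BANDWIDTH SELECTION UNDER WASSERSTEIN LOSS

Claude

*Autonomous unpublished manuscript*

A smooth, positive, nonuniform density on the $d$-dimensional torus is estimated with a smooth, nonnegative, radially symmetric kernel, and error is measured by squared quadratic Wasserstein distance. We find the minimax accuracy with which the bandwidth minimizing the realized error can be selected. It can be selected consistently, in ratio, if and only if $d\ge3$, and the best relative rate is then $n^{-(d-2)/(2d+4)}$. The relative excess loss has exact order $1/\log n$ when $d=2$, and cannot be made to vanish when $d=1$. In every dimension the local asymptotic minimax excess loss, in the sense of truncated means, is an explicit multiple of $\operatorname{var}\{\log f(X)\}/(nI)$, where $I$ is the Fisher information of $f$. A selector attaining this bound is constructed.

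**1. Introduction.** Let $X_1,\dots,X_n$ be independent with density $f$ on the torus $\mathbb R^d/\mathbb Z^d$. The estimator with kernel $K$ and bandwidth $h$ is

$$\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=\sum_{k\in\mathbb Z^d}h^{-d}K\{(x+k)/h\}.$$

Given a loss $\Delta(h,f)$, write $\hat h_f$ for the bandwidth that minimizes it for the observed sample. Two standard requirements of a data-driven bandwidth $\hat h$ are that, in probability,

$$\Delta(\hat h,f)/\Delta(\hat h_f,f)\to1, \tag{1.1}$$

$$\hat h/\hat h_f\to1. \tag{1.2}$$

For integrated square error on the line, cross-validation meets both under the usual conditions (Stone (1984), Hall and Marron (1987b)). Hall and Marron (1987a) showed that its rates, $n^{-1/5}$ in (1.1) and $n^{-1/10}$ in (1.2), cannot be improved. Hall and Johnstone (1992) found the best constant by reducing the problem to estimation of a quadratic functional. These last two papers are the closest predecessors of this one. The minimizer of mean integrated square error is an easier target; see Hall and Marron (1991) and Fan and Marron (1992).

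In their Remark 3.3, Hall and Marron (1987a) treat the choice of error criterion as a secondary matter. We show that for another standard criterion their lower bound can be strengthened so far that (1.1) and (1.2) themselves become unattainable. The criterion is

$$\Delta(h,f)=W_2^2(\hat f_h,f), \tag{1.3}$$

where $W_2^2(\mu,g)$ is the least value of $E\operatorname{dist}(U,U')^2$ over couplings of $U\sim\mu$ and $U'\sim g$. For the kernels and the smooth, positive, nonuniform densities of Section 2, the minimax orders are as follows.

| Dimension | Relative error of bandwidth, $r_n$ | Relative excess loss, $q_n$ |
|---|---|---|
| $d=1$ | $1$ | $1$ |
| $d=2$ | $1$ | $1/\log n$ |
| $d\ge3$ | $n^{-(d-2)/(2d+4)}$ | $n^{-(d-2)/(d+2)}$ |

We also obtain the exact local constant for the excess loss. It is determined by

$$V=\operatorname{var}_f\{\log f(X)\},\qquad I=\int|\nabla f|^2/f,$$

and does not depend on the kernel.

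Rates for estimating a smooth density in Wasserstein distance are given by Niles-Weed and Berthet (2022), Divol (2022) and Manole, Balakrishnan, Niles-Weed and Wasserman (2024). Ambrosio, Stra and Trevisan (2019) found the leading constant for a uniform empirical measure in two dimensions by smoothing it and linearizing the transport problem. Bandwidth selection needs finer information, since differences of (1.3) must be known to within $o_p(n^{-1})$ while, for $d\ge3$, the loss is larger than this by a power of $n$. We know of no earlier lower bound for selection under (1.3).

Section 2 states the result on rates, and Section 3 comments on it. Section 4 gives the constants and the selector. The rest of the paper contains the proofs.

**2. Main theorem.** Let $K$ be a radially symmetric probability density in the Schwartz class, scaled to have identity covariance matrix. The normal kernel and smooth compactly supported radial kernels are examples. We allow $h\in[0,\infty]$, the endpoints giving the empirical and the uniform distribution. The loss is (1.3) from now on, and $\hat h_f$ is its smallest minimizer.

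Call a density *regular* if it is infinitely differentiable, strictly positive and not constant. Convergence and compactness of regular densities refer to uniform convergence of each derivative. A *selector* is any sequence of measurable functions of the sample with values in $[0,\infty]$.

**THEOREM 2.1.** *Let $f_0$ be regular, and let $\mathscr F$ be any class containing the densities $f_0^\theta/\int f_0^\theta$ for all $\theta$ near 1. If $d\ge2$, every selector satisfies*

$$\lim_{\varepsilon\to0}\liminf_{n\to\infty}\sup_{f\in\mathscr F}P_f\big[|\hat h-\hat h_f|>\varepsilon r_n\hat h_f\big]=1, \tag{2.1}$$

$$\lim_{\varepsilon\to0}\liminf_{n\to\infty}\sup_{f\in\mathscr F}P_f\big[\Delta(\hat h,f)>(1+\varepsilon q_n)\Delta(\hat h_f,f)\big]=1. \tag{2.2}$$

*If $d=1$, both limits are at least $\frac12$.*

*Conversely, for each $d$ there is a selector $\hat h_*$ such that, uniformly over any compact class of regular densities,*

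$$|\hat h_*-\hat h_f|=O_p(r_n)\,\hat h_f,\qquad \Delta(\hat h_*,f)=\{1+O_p(q_n)\}\Delta(\hat h_f,f). \tag{2.3}$$

**3. Remarks.**

REMARK 3.1. In three dimensions the rates are Hall and Marron's $n^{-1/10}$ and $n^{-1/5}$. In two dimensions (1.1) can be achieved but (1.2) cannot.

REMARK 3.2. For $d=1$ the selector $\hat h_*$ is simply $h=0$. Its relative excess loss is asymptotically zero with probability $\frac12$, so the value $\frac12$ for (2.2) is exact on compact classes of regular densities. The one-dimensional problem is related to smoothing a distribution function, for which see Altman and Léger (1995).

REMARK 3.3. The noise is the variable $n^{-1}\sum\log f(X_i)-\int f\log f$, which is the first-order error in estimating entropy. Entropy enters because, to first order, smoothing follows the heat flow, and the heat flow is the Wasserstein gradient flow of entropy (Jordan, Kinderlehrer and Otto (1998)). Thus entropy takes the place of Hall and Johnstone's quadratic functional.

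REMARK 3.4. The lower bounds hold even if $f$ is known up to one real parameter. The upper bounds are proved only for regular densities on the torus. We make no claim about boundaries, tails, densities approaching the uniform, or $W_p$ with $p\ne2$.

**4. A sharper view.** Fix a regular $f_0$. Unless an argument is shown, $I$ and $V$ are evaluated at $f_0$; both are positive. Let $f_{n,u}$ be the density proportional to $f_0^{1+u/\sqrt n}$. Let $P_A$ and $E_A$ refer to the experiment in which $u$ is uniform on $[-A,A]$ and the sample is drawn from $f=f_{n,u}$. Bounds under $P_A$ are of the averaged kind discussed in Remark 4.1 of Hall and Marron (1987a).

Define $M$ by $\nabla M(x)=-xK(x)$ and $M(\infty)=0$. It is a radial Schwartz probability density, known in the mean shift literature as the shadow of $K$ (Cheng (1995)). Put

$$\kappa=\int KM,\qquad h_0=\Big(\frac{2\kappa}{nI}\Big)^{1/(d+2)},\qquad J=\frac{(d+2)I}2,\qquad \gamma_d=\frac2{2+\max(d,2)}.$$

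When $d=2$, polar coordinates give $\kappa=\pi M(0)^2=1/(4\pi)$ for every $K$. The normalized excess loss is

$$R_n(h)=n\{\Delta(h,f)-\Delta(\hat h_f,f)\}.$$

Throughout, $Z$ has the $N(0,V)$ distribution.

**THEOREM 4.1.** *For every $d$ and every selector,*

$$\lim_{B\to\infty}\liminf_{A\to\infty}\liminf_{n\to\infty}E_A\min\{R_n(\hat h),B\}\ge\gamma_dV/I. \tag{4.1}$$

*If $d\ge3$, then also, for every $x>0$,*

$$\limsup_{A\to\infty}\limsup_{n\to\infty}P_A\big[n^{1/2}h_0^2\,|\hat h/\hat h_f-1|\le x\big]\le P\big[|Z|/J\le x\big]. \tag{4.2}$$

To construct $\hat h_*$, set

$$\tau=n^{-1/2}\quad(d\le2),\qquad \tau=n^{-2/(d+2)}\quad(d\ge3),$$

so that $r_n=n^{-1/2}/\tau$. Let $\tilde f$ be the empirical Fourier series restricted to frequencies $|k|\le\tau^{-1/(10d+50)}$. Let $\hat h_I$ be $h_0$ with $I(\tilde f)$ in place of $I$. Then take:

- $\hat h_*=0$ if $d=1$;
- $\hat h_*=\hat h_I$ if $d=2$ or $3$;
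- $\hat h_*$ equal to the smallest minimizer of $W_2(\hat f_h,\tilde f)$ over $[\hat h_I/2,2\hat h_I]$ if $d\ge4$.

If $d\ge2$ and $\tilde f$ is not regular, put $\hat h_*=1$. The third rule is in the spirit of Devroye's (1989) double kernel method.

**THEOREM 4.2.** *Let the sampled density $f=f_n$ converge to the regular density $f_0$. Then $R_n(\hat h_*)$ converges in law to a variable with mean $\gamma_dV/I$. The limit is $\max(Z,0)^2/I$ for $d=1$ and $Z^2/J$ for $d\ge3$. For $d\ge3$, moreover,*

$$n^{1/2}h_0^2(\hat h_*/\hat h_f-1)\to N(0,V/J^2)$$

*in law. Hence $\hat h_*$ gives equality in (4.1) and (4.2).*

**5. Proof of the theorems.** Except under $P_A$, stochastic orders refer to an arbitrary sequence $f=f_n\to f_0$. By taking subsequences, such statements hold uniformly over $f_{n,u}$, $|u|\le A$, and therefore under $P_A$. Generic positive constants are written $c$ and $C$.

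We use the parameter $t=h^2/2$, with $\hat t,\hat t_f,\hat t_*,\hat t_I$ defined accordingly. Let

$$Z_n=n^{-1/2}\sum_{i=1}^n\Big\{\log f(X_i)-\int f\log f\Big\},$$

which converges in law to $Z$. Define

$$Q(a,z)=\begin{cases}Ia^2-2az,&a\ge0,\quad d=1,\\ Ia^2-2az-(4\pi)^{-1}\log a,&a>0,\quad d=2,\\ Ja^2-2az,&a\in\mathbb R,\quad d\ge3.\end{cases}$$

In the three cases its minimizer $a(z)$ is

$$\max(z,0)/I,\qquad \{z+(z^2+I/(2\pi))^{1/2}\}/(2I),\qquad z/J.$$

Put $\ell(a,z)=Q(a,z)-Q(a(z),z)$. Compactify the range of $a$, setting $\ell=\infty$ at the added endpoints. Then $\min(\ell,B)$ is jointly continuous, and strong convexity gives

$$\ell(a,z)\ge I\{a-a(z)\}^2. \tag{5.1}$$

Finally, let $a_n(h)=n^{1/2}t$ for $d\le2$, and $a_n(h)=n^{1/2}(t-\hat t_*)$ for $d\ge3$. Notice that $a_n(\hat h)$ depends only on the sample.

**LEMMA 5.1.** *For every $B>0$,*

$$\sup_{0\le h\le\infty}\big|\min\{R_n(h),B\}-\min\{\ell(a_n(h),Z_n),B\}\big|=o_p(1). \tag{5.2}$$

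*Also $a_n(\hat h_f)=a(Z_n)+o_p(1)$ and $a_n(\hat h_*)=a(0)+o_p(1)$. If $d\ge3$, then $\hat h_f/h_0\to1$ in probability.*

**LEMMA 5.2.** *If $d=1$, then $n\Delta(\hat h_f,f)$ and its reciprocal are $O_p(1)$. Otherwise $\Delta(\hat h_f,f)$ equals $1+o_p(1)$ times*

$$\frac{\log n}{8\pi n}\quad(d=2),\qquad \frac{(d+2)Ih_0^4}{4(d-2)}\quad(d\ge3).$$

These lemmas are proved in Sections 7 and 8.

The next step is to show that, for large $A$, the sample $\mathscr X$ carries almost no information about $Z_n$. Let $S_n=n^{-1/2}\sum\{\log f_0(X_i)-\int f_0\log f_0\}$. Under $P_A$,

$$Z_n=S_n-uV+o_p(1).$$

The likelihood ratio of $f_{n,u}$ to $f_0$ is $\exp\{uS_n-u^2V/2+o(1)\}$, with a nonrandom remainder that is uniform in $|u|\le A$. Given $\mathscr X$, the density of $S_n-uV$ is therefore $1+o(1)$ times that of $N(0,V)$ conditioned on $[S_n-AV,S_n+AV]$.

Take $Z$ independent of $\mathscr X$. The total variation distance between the laws of $(\mathscr X,S_n-uV)$ and $(\mathscr X,Z)$ is then at most $P[|S_n-Z|>AV]+o(1)$. In the limit, $S_n-Z$ is the sum of a uniform variable on $[-AV,AV]$ and an independent $N(0,2V)$ variable. Hence

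$$\limsup_{n\to\infty}d_{TV}\{(\mathscr X,S_n-uV),(\mathscr X,Z)\}\le\delta(A),\qquad \lim_{A\to\infty}\delta(A)=0. \tag{5.3}$$

PROOF OF THEOREM 4.1. By (5.2) and (5.3),

$$\liminf_nE_A\min\{R_n(\hat h),B\}\ge\min_aE\min\{\ell(a,Z),B\}-B\delta(A).$$

The functions being minimized are continuous on a compact set and increase with $B$. Their minima therefore converge to $\min_aE\ell(a,Z)$.

Write $m(z)=Q(a(z),z)$. Since $EQ(a,Z)=Q(a,0)$, that minimum is attained at $a(0)$ and equals $m(0)-Em(Z)$. Now $m'(z)=-2a(z)$, and in every dimension $a(z)-a(-z)=2\gamma_dz/I$. Integration gives $2m(0)-m(z)-m(-z)=2\gamma_dz^2/I$. By symmetry of $Z$,

$$\min_aE\ell(a,Z)=E\ell(a(0),Z)=\gamma_dV/I. \tag{5.4}$$

This proves (4.1).

Next, $n^{1/2}(\hat t-\hat t_f)=a_n(\hat h)-a(Z_n)+o_p(1)$. So for $x'>x$,

$$\limsup_nP_A\big[n^{1/2}|\hat t-\hat t_f|\le x\big]\le\sup_aP\big[|a-a(Z)|\le x'\big]+\delta(A). \tag{5.5}$$

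For $d\ge3$ the supremum is attained at $a=0$. On the event in (4.2) we have $n^{1/2}|\hat t-\hat t_f|\le x+o_p(1)$, because $\hat h_f/h_0\to1$ and $n^{1/2}h_0^2\to\infty$. This gives (4.2). □

PROOF OF THEOREM 4.2. Lemma 5.1 shows that $R_n(\hat h_*)$ converges in law to $\ell(a(0),Z)$, whose mean is given by (5.4). For $d\ge3$ it also gives $n^{1/2}(\hat t_*-\hat t_f)=-Z_n/J+o_p(1)$ and $2\hat t_f/h_0^2\to1$. The limit law for $\hat h_*/\hat h_f$ follows. □

PROOF OF THEOREM 2.1. If the event in (2.1) fails and $\varepsilon\le1$, then $n^{1/2}|\hat t-\hat t_f|\le3\varepsilon\hat t_f/\tau$. If the event in (2.2) fails, then $R_n(\hat h)\le\varepsilon nq_n\Delta(\hat h_f,f)$. By Lemmas 5.1 and 5.2, both multipliers of $\varepsilon$ are $O_p(1)$. On $\{R_n(\hat h)\le1\}$, (5.1) and (5.2) give

$$nI(\hat t-\hat t_f)^2\le R_n(\hat h)+o_p(1).$$

Thus, as $n\to\infty$ and then $\varepsilon\to0$, the $P_A$-probability of either failure is bounded by the right side of (5.5), for every $x'>0$.

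As $x'\to0$, the supremum in (5.5) tends to the largest atom of $a(Z)$. This is $0$ for $d\ge2$ and $\frac12$ for $d=1$. For fixed $A$ and large $n$, all the $f_{n,u}$ belong to $\mathscr F$. Letting $A\to\infty$ proves the lower bounds.

The bounds (2.3) hold along every convergent sequence of densities, by Theorem 4.2 and Lemmas 5.1 and 5.2. Compactness makes them uniform. □

**6. Statement of additional lemmas.** The lemmas of this section are proved in the Appendix. Write $\nabla^2$ for the Laplacian, $c_k(\cdot)$ for Fourier coefficients, and $\|\cdot\|_\alpha$ for the Hölder norm with $\alpha=1/100$. For a positive density $g$ and $\int\rho=0$, put

$$L_g\varphi=-\operatorname{div}(g\nabla\varphi),\qquad |\rho|_g=\sup\Big\{\int\zeta\rho:\int|\nabla\zeta|^2g\le1\Big\}.$$

Then $|\rho|_g^2=\int\rho L_g^{-1}\rho$ and $L_g\log g=-\nabla^2g$. If $g$ is bounded away from zero and infinity, $|\rho|_g^2$ is comparable to $\sum_{k\ne0}|k|^{-2}|c_k(\rho)|^2$. We shall use the following inequality, valid for any probability measure $\mu$ (Peyre (2018)):

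$$W_2(\mu,g)\le\int_0^1|\mu-g|_{(1-r)g+r\mu}\,dr\le2|\mu-g|_g. \tag{6.1}$$

Let $\mu_0$ be the empirical measure, and set

$$\mu_t=K_h*\mu_0,\quad \nu_t=M_h*\mu_0,\quad \xi_t=K_h*(\mu_0-f),\quad \eta_t=M_h*(\mu_0-f).$$

The definition of $M$ gives $\partial_tK_h=\nabla^2M_h$. Hence $\partial_t\mu_t=\nabla^2\nu_t$ and $\partial_t\xi_t=\nabla^2\eta_t$.

Put $\Lambda(t)=W_2^2(\mu_t,f)$ and $\lambda=2^{-d/2}\kappa$. With $\beta=1/(100d)$, let

$$T_n=[t_-,t_+]=[\tau^{1+\beta},\tau^{1-\beta}].$$

In every dimension,

$$n^{-1/2}\le\tau,\qquad (nt^{d/2})^{-1}\le\tau^{199/200}\quad\text{for }t\ge t_-. \tag{6.2}$$

**LEMMA 6.1.** *Consider triples of densities $(\mu,\nu,g)$ in a sufficiently small neighborhood of $(f_0,f_0,f_0)$ in $C^\alpha\times C^\alpha\times C^5$. There is a $C^2$ functional $F$ on this set, with bounded first and second derivatives, that has the following properties. Here $\rho=\mu-g$, $\sigma=\nu-g$ and $e=\|\rho\|_\alpha+\|\sigma\|_\alpha$.*

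(a) *Whenever $(\mu_t,\nu_t,g)$ lies in the neighborhood, $\partial_tW_2^2(\mu_t,g)=2F(\mu_t,\nu_t,g)$.*

(b) *The derivative of $F$ at $(g,g,g)$ in direction $(v_1,v_2,v_3)$ is $\int(v_3-v_1)\log g$.*

(c) $F(\mu,\nu,g)=-\int\rho\log g-\int\rho\sigma/g+O\{e^3+eW_2(\mu,g)\}$.

(d) $W_2(\mu,g)=\{1+O(\|\rho\|_\alpha)\}|\rho|_g$.

**LEMMA 6.2.** *Let $b(t)$ be $1$, $\log(2/t)$ or $t^{1-d/2}$ according as $d=1$, $d=2$ or $d\ge3$. Let $Y(t)=\int\xi_t\eta_t/f$.*

(a) *For $j=0,1,2$,*

$$\sup_{t\in T_n}\big\{\|(t\partial_t)^j(\mu_t-f)\|_\alpha+\|(t\partial_t)^j(\nu_t-f)\|_\alpha\big\}=O_p(\tau^{9/20}).$$

(b) *For $t_-\le t\le1$,*

$$E\sup_{t'\ge t}|\xi_{t'}|_f^2\le Cb(t)/n,\qquad E\int\eta_t^2\le C/(nt^{d/2}).$$

(c) *For $t_-\le t\le1$,*

$$EY(t)=n^{-1}\{\lambda t^{-d/2}+O(t^{(1-d)/2})\},\qquad \operatorname{var}Y(t)+\operatorname{var}\{tY'(t)\}\le Cn^{-2}t^{-d/2}.$$

(d) $\|\tilde f-f\|_{C^5}=O_p(n^{-1/2}\tau^{-1/10})$, *and* $\int(\tilde f-f)\log f=n^{-1/2}\{Z_n+o_p(1)\}$.

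**LEMMA 6.3.** *Uniformly in $t\in T_n$,*

$$\tfrac12\Lambda'(t)=tI(f)-\lambda n^{-1}t^{-d/2}-n^{-1/2}Z_n+O_p(\tau^{4/3}). \tag{6.3}$$

For $d\ge4$ the stated remainder in (6.3) exceeds the noise term. In that case we shall compare the exact losses at $f$ and at $\tilde f$, so that the remainder cancels.

**7. Proof of Lemma 5.1.** Let $p(s)=Q(s,Z_n)$ if $d\le2$, and let

$$p(s)=Is^2+4\lambda s^{1-d/2}/(d-2)\qquad\text{if }d\ge3.$$

Integrate (6.3). The remainder contributes $O_p(\tau^{7/3-\beta})=o_p(\tau^2)$. So does the second term when $d=1$, and the third when $d\ge3$. Thus, uniformly for $s\tau\in T_n$,

$$\tau^{-2}\{\Lambda(s\tau)-\Lambda(\tau)\}=p(s)-p(1)+\{I(f)-I\}(s^2-1)+o_p(1). \tag{7.1}$$

By (6.1) and Lemma 6.2(b),

$$\Lambda(\tau)=O_p\{\tau^2+b(\tau)/n\}=O_p(\tau^2\log n). \tag{7.2}$$

We next deal with $t$ outside $T_n$.

*Large $t$.* Choose $k\ne0$ with $c_k(f_0)\ne0$. Since $1-c_k(K_h)\ge c\min(t,1)$, and $W_2$ dominates differences of expectations of 1-Lipschitz functions,

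$$\Lambda(t)^{1/2}\ge c|c_k(\mu_t-f)|\ge c\min(t,1)-O_p(n^{-1/2})$$

uniformly in $t$. By (7.2), the left side of (7.1) tends to infinity in probability, uniformly for $s\tau\ge t_+$.

*Small $t$, $d\ge2$.* Let $t'=\tau/\log n$, with bandwidth $h'$. Convolution with $K_{h'}$ does not increase $W_2$, and $K_{h'}*\mu_t=K_h*\mu_{t'}$. Hence

$$\Lambda(t)^{1/2}\ge\Lambda(t')^{1/2}-W_2(K_h*\mu_{t'},\mu_{t'})-W_2(K_{h'}*f,f).$$

With probability tending to one, $\mu_{t'}$ is bounded below. Then (6.1) and $|1-c_k(K_h)|\le Ct|k|^2$ bound the two subtracted terms by $Ct\|\nabla\mu_{t'}\|_{L^2}$ and $Ct'$. Also

$$E\|\nabla\mu_{t'}\|_{L^2}^2\le C\{1+n^{-1}(t')^{-1-d/2}\}\le C(\log n)^{1+d/2}.$$

So the subtracted terms total $O_p(\tau/\log n)$, uniformly for $t\le t_-$.

For each $B$, (7.1) shows that $\Lambda(t')\ge\Lambda(\tau)+B\tau^2$ with probability tending to one. Insert this lower bound, square, and use (7.2). The result is

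$$\inf_{t\le t_-}\Lambda(t)\ge\Lambda(\tau)+\{B-o_p(1)\}\tau^2.$$

Again the left side of (7.1) tends uniformly to infinity.

*Small $t$, $d=1$.* We have

$$\sup_{t\le t_-}|\mu_t-\mu_0|_f^2\le C\sum_{k\ne0}k^{-2}\min(1,t_-k^2)^2|c_k(\mu_0)|^2.$$

The right side has mean $O(t_-^2+n^{-1}t_-^{1/2})=o(n^{-1})$. Applying (6.1) with $g=\mu_{t_-}$ gives $\sup_{t\le t_-}W_2(\mu_t,\mu_{t_-})=o_p(n^{-1/2})$. Since $\Lambda(t_-)=O_p(n^{-1})$, formula (7.1) extends to $0\le s\tau\le t_-$.

Together these facts show that, for every $B$,

$$\sup_{0\le s\le\infty}\Big|\min\big[\tau^{-2}\{\Lambda(s\tau)-\Lambda(\hat t_f)\},B\big]-\min\{p(s)-\min p,B\}\Big|=o_p(1). \tag{7.3}$$

For $d\le2$ this is (5.2), and (5.1) then gives the assertion about $a_n(\hat h_f)$. The assertion about $a_n(\hat h_*)$ is trivial for $d=1$. For $d=2$ it holds because $a_n(\hat h_*)=\{8\pi I(\tilde f)\}^{-1/2}$.

Assume from now on that $d\ge3$. By (7.3), $\hat t_f/\tau$ converges in probability to

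$$s_0=(\lambda/I)^{2/(d+2)}=h_0^2/(2\tau).$$

*Curvature.* Fix a compact interval in $(0,\infty)$ with $s_0$ in its interior. On it define

$$G(s)=(2\tau)^{-1}\Lambda'(s\tau)-sI(f)+\lambda s^{-d/2}.$$

Since $n^{-1/2}\le\tau^{5/4}$, (6.3) gives $\sup|G|=O_p(\tau^{1/4})$.

By Lemma 6.1(a) and (b), $\frac12\Lambda'(t)$ is the sum of $-\int(\mu_t-f)\log f$ and a $C^2$ functional of $(\mu_t-f,\nu_t-f)$ whose value and first derivative vanish at the origin. Apply $(t\partial_t)^j$ for $j=1,2$. The first part becomes $-\int\{(t\partial_t)^jK_h*\log f\}\,d\mu_0=O(t)$. The second becomes $O_p(\tau^{9/10})$, by the chain rule and Lemma 6.2(a). Hence $\sup|G''|=O_p(\tau^{-1/10})$.

For small $\delta$, Taylor's formula gives $\sup|G'|\le2\delta^{-1}\sup|G|+\delta\sup|G''|$. Taking $\delta=\tau^{1/6}$ shows that $\sup|G'|=o_p(1)$. Thus, uniformly on the interval,

$$\tfrac12\Lambda''(s\tau)=I+\tfrac12d\lambda s^{-1-d/2}+o_p(1). \tag{7.4}$$

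The limit is positive, and equals $J$ at $s_0$.

*The selector.* We claim that

$$\hat t_*/\tau=s_0+o_p(1),\qquad \tfrac12\Lambda'(\hat t_*)=-n^{-1/2}\{Z_n+o_p(1)\}. \tag{7.5}$$

If $d=3$, Lemma 6.2(d) places $\hat t_I$ within $o_p(n^{-1/2})$ of the zero of $tI(f)-\lambda n^{-1}t^{-3/2}$. The slope of this function is bounded there, and $\tau^{4/3}=n^{-8/15}$. So (7.5) follows from (6.3).

If $d\ge4$, Lemmas 6.1(b) and 6.2 give, uniformly on $T_n$,

$$\begin{aligned}F(\mu_t,\nu_t,\tilde f)-F(\mu_t,\nu_t,f)&=\int(\tilde f-f)\log f+O_p(\tau^{9/20})\|\tilde f-f\|_{C^5}\\&=n^{-1/2}\{Z_n+o_p(1)\}.\end{aligned}$$

By this and (6.3), with probability tending to one the derivative of $W_2^2(\mu_t,\tilde f)$ is negative at $\hat t_I/4$ and positive at $4\hat t_I$. The minimizer is then interior, so $F(\mu_{\hat t_*},\nu_{\hat t_*},\tilde f)=0$. This proves the second part of (7.5). The first part follows from it and (6.3), since $Is-\lambda s^{-d/2}$ is strictly increasing.

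As $\Lambda'(\hat t_f)=0$ with probability tending to one, (7.4) and (7.5) yield

$$n^{1/2}(\hat t_f-\hat t_*)=Z_n/J+o_p(1).$$

By (7.4), $R_n(h)=nJ(t-\hat t_f)^2+o_p(1)$ uniformly for $n^{1/2}|t-\hat t_f|\le x$, for each fixed $x$. Elsewhere in the fixed interval of values of $t/\tau$, convexity gives $R_n(h)\ge Jx^2-o_p(1)$. Outside that interval, (7.3) gives $R_n(h)\ge cn\tau^2\to\infty$ with probability tending to one. Taking $Jx^2>B$ proves (5.2). □

**8. Proof of Lemma 5.2.** Let $d=1$. The upper bound follows from the first equality in (7.2). For the lower bound, take $\zeta(x)=\sin2\pi(x-x_0)$, with $x_0$ chosen so that $\int\zeta f=0$. Then

$$\Lambda(t)^{1/2}\ge c\Big|c_1(K_h)\int\zeta\,d\mu_0\Big|.$$

At $h=\hat h_f$ the factor $c_1(K_h)$ tends to one in probability. The central limit theorem applies to $n^{1/2}\int\zeta\,d\mu_0$, whose variance is bounded away from zero. This proves the claim.

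Let $d\ge2$, and put $N(t)=|\xi_t|_f^2$. We have $\mu_\tau-f=\tau\nabla^2f+\xi_\tau+O(\tau^2)$ and $L_f\log f=-\nabla^2f$. Lemma 6.1(d) therefore gives

$$\Lambda(\tau)=\{1+o_p(1)\}\{\tau^2I+N(\tau)+O_p(\tau n^{-1/2})\}. \tag{8.1}$$

With $w_t=L_f^{-1}\xi_t$ we have $\nabla^2w_t=-\xi_t/f-\nabla\log f\cdot\nabla w_t$. Hence

$$N'(t)=2\int\eta_t\nabla^2w_t=-2Y(t)+O\{\|\eta_t\|_{L^2}N(t)^{1/2}\}.$$

Integrate from $\tau$ to 1 and use Lemma 6.2(b) and (c), obtaining

$$E\Big|N(\tau)-\frac{2\lambda}n\int_\tau^1t^{-d/2}dt\Big|\le\frac Cn\Big[1+\int_\tau^1\{t^{(1-d)/2}+t^{-d/4}b(t)^{1/2}\}\,dt\Big].$$

The right side is $O(n^{-1})$ for $d=2$, and $o(\tau^2)$ for $d\ge3$.

For $d=2$ we have $\lambda=1/(8\pi)$, so (8.1) gives $\Lambda(\tau)=\{1+o_p(1)\}\log n/(8\pi n)$. By (7.3), the minimum of $\Lambda$ differs from this by $O_p(n^{-1})$. For $d\ge3$ we get $\tau^{-2}\Lambda(\tau)\to p(1)$, and then (7.3) gives

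$$\tau^{-2}\Lambda(\hat t_f)\to p(s_0)=(d+2)Is_0^2/(d-2)$$

in probability. □

## APPENDIX

**Proofs of Lemmas in Section 6.**

PROOF OF LEMMA 6.1. We linearize the Monge–Ampère equation. This device was used for matching problems by Caracciolo, Lucibello, Parisi and Sicuro (2014) and Ambrosio, Stra and Trevisan (2019), and for kernel estimators on the torus by Manole, Balakrishnan, Niles-Weed and Wasserman (2023).

For small $\varphi\in C^{2,\alpha}$ with integral zero, let $T(x)=x-\nabla\varphi(x)$ and

$$\Phi(\varphi,g)=(g\circ T)\det(\mathrm{Id}-\operatorname{Hess}\varphi).$$

The map $T$ is a diffeomorphism of the torus, and it carries the density $\Phi(\varphi,g)$ to $g$.

The map $\Phi$ is $C^2$ from $C^{2,\alpha}\times C^5$ into $C^\alpha$. Indeed, the determinant is a polynomial on the Banach algebra $C^\alpha$, and the composition is handled by Taylor's formula and the bound $\|w\circ T\|_\alpha\le C\|w\|_{C^1}$. Its derivative in $\varphi$ at $(0,g)$ is $L_g$. By Schauder theory (Gilbarg and Trudinger (1983), Chapter 6), $L_g$ is an isomorphism between the mean-zero subspaces of $C^{2,\alpha}$ and $C^\alpha$.

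The implicit function theorem now supplies a $C^2$ solution $\varphi=\varphi(\mu,g)$ of $\Phi(\varphi,g)=\mu$, with $\varphi(g,g)=0$. On a small neighborhood its first two derivatives are bounded, and

$$\|\varphi\|_{C^{2,\alpha}}\le C\|\rho\|_\alpha,\qquad \|L_g\varphi-\rho\|_\alpha\le C\|\rho\|_\alpha^2. \tag{A.1}$$

The function $|x|^2/2-\varphi(x)$ is convex on $\mathbb R^d$. Its Legendre transform has the form $|y|^2/2-\chi(y)$ with $\chi$ periodic. Thus $\varphi(x)+\chi(y)\le|x-y|^2/2$, with equality at $y=T(x)$. By periodicity the inequality remains true with the torus distance. So $T$ is an optimal transport map, and for every density $\mu'$,

$$W_2^2(\mu,g)=\int|\nabla\varphi|^2\mu,\qquad W_2^2(\mu',g)\ge W_2^2(\mu,g)+2\int\varphi(\mu'-\mu).$$

The first formula shows that $W_2^2$ is differentiable in $\mu$. The second identifies its derivative as $2\varphi$. Define

$$F(\mu,\nu,g)=\int\nu\,\nabla^2\varphi(\mu,g).$$

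Part (a) follows from $\partial_t\mu_t=\nabla^2\nu_t$ and integration by parts.

At $(g,g,g)$ the derivative in $\mu$ is $\int g\nabla^2L_g^{-1}v_1=-\int v_1\log g$. The identity $F(g,\nu,g)=0$ determines the other two partial derivatives, which proves (b).

For (c), abbreviate $W_2(\mu,g)$ to $W$, and note that $W\le Ce$. Since $T$ carries $\mu$ to $g$,

$$\int g\log g=\int\mu\,(\log g)\circ T=\int\mu\log g-\int(g+\rho)\nabla\log g\cdot\nabla\varphi+O(W^2).$$

It follows that

$$\int g\nabla^2\varphi=-\int\nabla g\cdot\nabla\varphi=-\int\rho\log g+O(eW).$$

By (A.1), $\nabla^2\varphi=-\rho/g+O(e^2+|\nabla\varphi|)$. Therefore

$$\int\sigma\nabla^2\varphi=-\int\rho\sigma/g+O(e^3+eW).$$

Adding the last two displays gives (c).

The upper bound in (d) follows from the first inequality in (6.1). For the lower bound, any smooth $\zeta$ satisfies

$$\int\zeta\rho=\int(\zeta-\zeta\circ T)\mu=\int_0^1\!\!\int\nabla\zeta(x-r\nabla\varphi)\cdot\nabla\varphi\;\mu\,dx\,dr.$$

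By (A.1), the image of $\mu$ under $x\mapsto x-r\nabla\varphi(x)$ has density $g\{1+O(\|\rho\|_\alpha)\}$. The Cauchy–Schwarz inequality completes the proof. □

PROOF OF LEMMA 6.2. (a) Each of $(t\partial_t)^jK_h$ and $(t\partial_t)^jM_h$ has the form $H_h$ for an even Schwartz function $H$, with $\int H=1$ if $j=0$ and $\int H=0$ otherwise. For such $H$, we have $H_h*f=f\int H+O(t)$ in $C^1$. This bounds the nonrandom parts.

For any Schwartz $H$, both $\sup|H_h|$ and $\int H_h^2$ are $O(h^{-d})$. Apply Bernstein's inequality on a grid in $(x,t)$ whose mesh is a large negative power of $n$, and use smoothness between grid points. By (6.2),

$$\sup_{t\in T_n}\|H_h*(\mu_0-f)\|_\infty=O_p\{\tau^{199/400}(\log n)^{1/2}\}.$$

The gradient obeys the same bound with an extra factor $t_-^{-1/2}$. By interpolation, the $C^\alpha$ norm obeys it with the extra factor $t_-^{-\alpha/2}$. This is $O_p(\tau^{9/20})$.

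(b) Use Parseval's identity, the bound $E|c_k(\mu_0-f)|^2\le n^{-1}$, and

$$\sup_{h'\ge h}\{|c_k(K_{h'})|+|c_k(M_{h'})|\}\le C(1+h|k|)^{-d}.$$

(c) The mean satisfies

$$nEY(t)=\int\{(K_hM_h)*f-(K_h*f)(M_h*f)\}/f=\kappa h^{-d}+O(h^{1-d}).$$

Also $Y(t)=n^{-2}\sum_{i,j}\bar\Gamma(X_i,X_j)$, where $\bar\Gamma$ is obtained by centering, in each argument, the function

$$\Gamma(x,y)=\int K_h(z-x)M_h(z-y)f(z)^{-1}dz.$$

Since $|\Gamma(x,y)|\le C(K*M)_h(x-y)$, the off-diagonal sum has variance $O(n^{-2}h^{-d})$. The diagonal sum has variance $O(n^{-3}h^{-2d})$, which is of smaller order by (6.2). The variable $tY'(t)$ is a sum of two expressions of the same kind with other Schwartz kernels, and is treated in the same way.

(d) Let $D=\tau^{-1/(10d+50)}$ be the cutoff. Summing over the retained frequencies shows that the random part of $\tilde f-f$ has expected $C^5$ norm $O(D^{d+5}n^{-1/2})$. Since $D$ is a positive power of $n$, the Fourier tails of $f$ and $\log f$ beyond $D$ are $o(n^{-1})$ in $C^5$. Both assertions follow. □

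PROOF OF LEMMA 6.3. All estimates below are uniform on $T_n$. Apply Lemma 6.1(a) and (c) with $\rho=\mu_t-f$ and $\sigma=\nu_t-f$. Lemma 6.2(a) gives $e=O_p(\tau^{9/20})$, while (6.1) and Lemma 6.2(b) give $W_2(\mu_t,f)=O_p(\tau^{19/20})$. The remainder in Lemma 6.1(c) is therefore $O_p(\tau^{27/20})$.

Next, $K_h*\log f=\log f+t\nabla^2\log f+O(t^2)$ and $\int f\nabla^2\log f=-I(f)$. Hence

$$\int\rho\log f=n^{-1/2}Z_n-tI(f)+O_p(t_+n^{-1/2}+t_+^2).$$

Finally, $\int\rho\sigma/f=Y(t)+O_p(t_+\tau^{9/20})$. Bound the supremum of $|Y-EY|$ by its value at $t_-$ plus $\int_{T_n}|Y'-EY'|\,dt$. Lemma 6.2(c) and (6.2) then give

$$Y(t)=\lambda n^{-1}t^{-d/2}+O_p\big(t_+^{1/2}\tau^{199/200}+\tau^{1+199/400}\log n\big).$$

Each of these remainders is $O_p(\tau^{4/3})$, which proves (6.3). □
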